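# Ordering and Mesh Limits of the Improved Laplace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihoods of latent field models are computed on a mesh whose size and numbering are chosen by the analyst. The improved Laplace approximation of Ruli, Sartori and Ventura multiplies the Laplace formula by one numerically computed factor per mesh point. We determine its limit when the mesh is refined and the amount of data stays fixed. For Poisson and binomial models with a Gaussian field, the logarithm of the limit is the Shun–McCullagh approximation plus a series of terms that depend on the ordering. For a Brownian field numbered from left to right the series is empty, so the numerical integrations reproduce the Shun–McCullagh formula exactly, whatever the sample size. Normal inverse Gaussian noise adds a jump term, giving a formula of Lévy–Khintchine type, while the standard Laplace approximation collapses to zero. We also rank the orderings when the variance is small. For a Brownian bridge, bisection is optimal and leaves 2/7 of the error of the left-to-right ordering.

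## 1 Background

Up to a factor free of parameters, the marginal likelihood of a Poisson or binomial generalized linear mixed model (GLMM) is

$$
I=E\,e^{-\Phi(o+U)},\qquad \Phi(\eta)=\sum_{i=1}^N\{a_i\,g(\eta_i)-y_i\eta_i\}. \tag{1}
$$

Here $g(\eta)$ is $e^\eta$ or $\log(1+e^\eta)$, the $a_i\ge0$ are exposures or numbers of trials, and the $y_i\ge0$ are responses. The vector $o$ contains the fixed effects, and $U$ is a linear function of the random effects $x=(x_1,\dots,x_d)$.

Write (1) as $\int H(x)\,dx$ and let $\hat x$ maximise $H$. Let $L_q(x_{1:q})$ be the Laplace approximation of $\int H(x)\,dx_{q+1:d}$. Thus $L_d=H$, and $L_0=I^{\rm L}$ is the standard Laplace approximation. Building on Tierney and Kadane (1986), Ruli, Sartori and Ventura (2016) introduced

$$
I^{\rm iL}=I^{\rm L}\prod_{q=1}^d\hat c_q,\qquad
\hat c_q=\frac{\int L_q(\hat x_{1:q-1},t)\,dt}{L_{q-1}(\hat x_{1:q-1})}. \tag{2}
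$$

They bound its relative error by $O(n^{-3/2})$, for fixed $d$ and sample size $n\to\infty$. They remark that this rate holds for every ordering of $x$, and they recommend the method for crossed and spatial random effects. Its main competitor, $I^{\rm SM}$, is due to Shun and McCullagh (1995). It adds the first correction of the Laplace expansion to $\log I^{\rm L}$, using third and fourth derivatives.

For a latent process, such as a log Gaussian Cox process (Møller et al., 1998), $d$ can be increased without collecting more data. Every new mesh point then adds a factor to (2). Does the product converge, to what, and does the limit depend on the ordering?

Existing theory does not seem to address this question. The high-dimensional error bounds of Ogden (2021) and Katsevich and Katsevich (2026) concern expansions in derivatives, and become small only when the information grows. Laplace's method in function space goes back at least to Ellis and Rosen (1982), and continuous-time limits are studied by Markussen (2009) and Thygesen (2025). The standard approximation, however, involves no ordering. Guinness (2018) shows that ordering matters for Vecchia approximations, where the error has a different source. For fields driven by normal inverse Gaussian (NIG) noise (Wallin and Bolin, 2015), Cabral et al. (2022) note that nested Laplace approximations do not apply directly, and they use variational methods.

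In this paper we answer the question without assuming that the posterior is close to normal. The main tool is a bound on $\log(I^{\rm iL}/I^{\rm SM})$ by the fourth powers of the entries of a Cholesky factor, with a constant free of $d$. Section 2 contains this bound, the limit theorems and the comparison of orderings. Section 3 treats four examples, and Section 4 discusses the scope of the results.

## 2 The improved Laplace approximation on a fine mesh

### 2.1 A fourth-moment bound

Let $x$ be centred normal and non-singular, and put $\Sigma={\rm cov}(U)$. We assume that, for some $M\ge1$,

$$
\sum_i(a_i+y_i)\le M,\qquad |o_i|\le M,\qquad \Sigma_{ii}\le M. \tag{3}
$$

Positive constants $c,C$ depend only on $M$ and on the order of any derivative being estimated. Throughout, $\zeta$ is a standard normal variable.

Let $z_1,\dots,z_d$ be the standardised innovations of $x_1,\dots,x_d$, and write

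$$
U=\sum_qz_qv_q,\qquad W_q={\rm cov}(U\mid x_{1:q})=\sum_{j>q}v_jv_j^\top .
$$

The ordering enters through these vectors and matrices. Let $\hat\eta$ be the value of $o+U$ at the mode. Comparison with $z=0$ gives $|\hat z|^2/2\le C+M^{3/2}|\hat z|$, so that $\|\hat\eta\|_\infty\le C$. Define

$$
\Psi(u)=\sum_i\psi_i(u_i),\qquad
\psi_i(t)=a_i\{g(\hat\eta_i+t)-g(\hat\eta_i)-g'(\hat\eta_i)t\}.
$$

Each $\psi_i$ is non-negative and convex, and $|\psi_i^{(k)}(t)|\le Ca_ie^{|t|}$. We abbreviate $\psi_i^{(k)}(0)$ to $\psi_{ki}$.

For $W=BB^\top$, let $Z_W(u)$ be the expectation of $e^{-\Psi}$ under $N(u,W)$. Let $m$ be the minimum of $|w|^2/2+\Psi(u+Bw)$ over $w$, and let $u^*$ be the value of $u+Bw$ at the minimiser. Then

$$
u^*=u-W\Psi'(u^*),\qquad D=\Psi''(u^*),\qquad P=W({\rm Id}+DW)^{-1}, \tag{4}
$$

and the Laplace approximation of $Z_W(u)$ is

$$
A_W(u)=e^{-m}\,|{\rm Id}+WD|^{-1/2}\le1 .
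$$

With $P$ computed at $u=0$, where $u^*=0$, put

$$
b(W)=-\frac18\sum_i\psi_{4i}P_{ii}^2+\sum_{i,j}\psi_{3i}\psi_{3j}\Big(\frac18P_{ii}P_{ij}P_{jj}+\frac1{12}P_{ij}^3\Big).
$$

The Shun–McCullagh approximation is $I^{\rm SM}=I^{\rm L}e^{b(\Sigma)}$. Finally, define

$$
\delta(v,W)=\log\frac{E\,A_W(\zeta v)}{A_{W+vv^\top}(0)}-b(W+vv^\top)+b(W). \tag{5}
$$

**Lemma 2.1.** *Suppose that $W_{ii}+v_i^2\le M$ for all $i$, and put $\|v\|=(\sum_ia_iv_i^4)^{1/4}$. Then $\delta(\alpha^{1/2}v,\tau W)$ is a smooth function of $(\alpha,\tau)\in[0,1]^2$. This function and each of its partial derivatives are bounded by $C\|v\|^4$.*

**Proof.** *Step 1: derivatives.* Put $V=\tau W+\alpha vv^\top$ and $A(t,\alpha,\tau)=A_V(tv)$. This function is smooth by the implicit function theorem. Let a dot denote differentiation with respect to one of $t,\alpha,\tau$. From (4),

$$
\begin{aligned}
\dot u^*&=({\rm Id}-PD)(\dot t\,v-\dot V\Psi'),\\
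\dot P&=({\rm Id}-PD)\dot V({\rm Id}-DP)-P\dot DP,\\
\dot m&=\dot t\,v^\top\Psi'-\tfrac12\Psi'^\top\dot V\Psi',\\
(\log|{\rm Id}+VD|)^{\displaystyle\cdot}&={\rm tr}\{(D-DPD)\dot V\}+{\rm tr}(P\dot D),
\end{aligned} \tag{6}
$$

where $\Psi'$ is evaluated at $u^*$ and $\dot D_{ii}=\psi_i'''(u_i^*)\dot u_i^*$.

By a *term of degree $p$* we mean a sum over indices $i_1,\dots,i_r$ of the following form. Each index $i$ carries exactly one factor $\psi_i^{(k)}(u_i^*)$ with $k\ge1$. The other factors are entries of $P$ and $W$, and exactly $p$ entries of $v$. Induction with (6) shows that $A^{-1}\partial_t^j\partial_\alpha^k\partial_\tau^lA$ is a linear combination of terms of degree $j+2k$. The number of terms and their coefficients do not depend on the model. Likewise, $\partial_\alpha^k\partial_\tau^lb(V)$ is a combination of terms of degree $2k$.

Since $0\preceq P\preceq V$, all entries of $P$, $W$ and $v$ are bounded by $M$. For $p'\le4$, Hölder's inequality gives $\sum_ia_i|v_i|^{p'}\le C\|v\|^{p'}$. A term of degree $p$ is therefore at most $Ce^{r\|u^*\|_\infty}\|v\|^{\min(p,4)}$ in absolute value. Moreover,

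$$
\|u^*\|_\infty\le M^{1/2}\{|t|+(2m)^{1/2}\},\qquad A\le e^{-m}.
$$

As $e^{-m+C\sqrt m}$ is bounded, we obtain

$$
|\partial_t^j\partial_\alpha^k\partial_\tau^lA|\le Ce^{C|t|}\|v\|^{\min(j+2k,4)},\qquad
|\partial_\alpha^k\partial_\tau^lb(V)|\le C\|v\|^{\min(2k,4)}. \tag{7}
$$

For $|t|\le1$ we have $m\le\Psi(tv)\le C$ and $\log|{\rm Id}+VD|\le{\rm tr}(VD)\le C$. Hence $A\ge c$ there.

*Step 2: the Gaussian average.* Put $G(\alpha,\tau)=E\,A(\alpha^{1/2}\zeta,0,\tau)$, so that $G\ge c$. The heat equation gives

$$
\partial_\alpha^k\partial_\tau^lG=2^{-k}E\,(\partial_t^{2k}\partial_\tau^lA)(\alpha^{1/2}\zeta,0,\tau).
$$

The function in the lemma is

$$
\log G(\alpha,\tau)-\log A(0,\alpha,\tau)-b(V)+b(\tau W).
$$

By (7), every derivative of it that involves $\partial_\alpha$ at least twice is bounded by $C\|v\|^4$. The function vanishes at $\alpha=0$. If its first $\alpha$-derivative also vanishes there for every $\tau$, the remaining bounds follow by integration in $\alpha$.

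*Step 3: the cancellation.* Write $\log A=-m+\ell$, with $\ell=-\frac12\log|{\rm Id}+VD|$, and put $e=({\rm Id}-PD)v$. At $t=\alpha=0$, (6) gives

$$
m_t=m_\alpha=0,\qquad m_{tt}=v^\top De,\qquad \ell_\alpha=-\tfrac12v^\top De.
$$

Consequently,

$$
\partial_\alpha\log G-\partial_\alpha\log A=\tfrac12(\ell_{tt}+\ell_t^2).
$$

At the same point, $\partial_te_i=-\sum_jP_{ij}\psi_{3j}e_j^2$ and $\partial_tP_{ii}=-\sum_jP_{ij}^2\psi_{3j}e_j$. Therefore

$$
\ell_t=-\tfrac12\sum_i\psi_{3i}P_{ii}e_i,
$$

$$
\ell_{tt}=-\tfrac12\sum_i\psi_{4i}P_{ii}e_i^2+\tfrac12\sum_{i,j}\psi_{3i}\psi_{3j}(P_{ii}P_{ij}e_j^2+P_{ij}^2e_ie_j).
$$

On the other hand, $\partial_\alpha P=ee^\top$, so

$$
\partial_\alpha b=-\tfrac14\sum_i\psi_{4i}P_{ii}e_i^2+\sum_{i,j}\psi_{3i}\psi_{3j}\big(\tfrac14P_{ii}P_{ij}e_j^2+\tfrac18P_{ii}P_{jj}e_ie_j+\tfrac14P_{ij}^2e_ie_j\big).
$$

This equals $\frac12(\ell_{tt}+\ell_t^2)$, as required. ∎

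**Theorem 2.2.** *Under (3), for every dimension, design and ordering,*

$$
\log I^{\rm iL}=\log I^{\rm SM}+\sum_{q=1}^d\delta(v_q,W_q), \tag{8}
$$

*and*

$$
\Big|\log\frac{I^{\rm iL}}{I^{\rm SM}}\Big|\le C\kappa,\qquad \kappa=\sum_q\sum_ia_iv_{qi}^4 .
$$

**Proof.** The map $z\mapsto x$ is linear and lower triangular, and its Jacobian factors cancel in each $\hat c_q$. In the coordinates $w=z-\hat z$, the negative log-integrand is a constant plus $|w|^2/2+\Psi(\sum_qw_qv_q)$. Hence

$$
\hat c_q=E\,A_{W_q}(\zeta v_q)\big/A_{W_{q-1}}(0).
$$

Sum (5) over $q$. The terms in $b$ telescope, because $W_0=\Sigma$ and $W_d=0$. The inequality follows from Lemma 2.1. ∎

**Remark 1.** The proof resembles Lindeberg's proof of the central limit theorem, and $\kappa\to0$ is the analogue of Lyapunov's condition. Step 3 is a form of the transport equation for the first correction in semiclassical expansions (see Elworthy and Truman, 1981). The point here is that the remainder is controlled by $\|v\|^4$ when $W$ is not small.

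### 2.2 The mesh limit

Let $U$ now be a centred Gaussian field on a compact metric space $S$, with continuous covariance function $\Sigma$. Put $\varrho(s,t)^2=E\{U(s)-U(t)\}^2$. For each $d$, take ordered sites $s_1^d,\dots,s_d^d$ with a non-singular covariance matrix, and let $x_q=U(s_q^d)$.

We regard the exposures and responses as measures $a^d,y^d$ on these sites. We assume that they converge weakly to finite measures $a,y$, and that the offsets $o^d$ converge to $o$ in $C(S)$. Then (3) holds for some $M$.

The quantities $v_q$ and $W_q$ extend to all of $S$ by

$$
v_q(s)=E\{z_qU(s)\},\qquad W_q(s,t)={\rm cov}\{U(s),U(t)\mid x_{1:q}\}.
$$

Bessel's inequality gives

$$
\sum_qv_q(s)^2\le M,\qquad \sum_q\{v_q(s)-v_q(t)\}^2\le\varrho(s,t)^2. \tag{9}
$$

Let $\mathcal K$ be the set of covariance functions $W$ such that $\Sigma-W$ is also a covariance function. It is closed and equicontinuous, hence compact in $C(S^2)$, and it contains every $W_q$.

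For finitely supported $a,y$, let $\mathcal L_W(f)$ be the Laplace approximation of (1) with offset $f$ and covariance $W$.

**Lemma 2.3.** *The quantities $\mathcal L_W(f)$, $b(W)$ and $\delta(v,W)$ extend continuously to all finite measures $a,y$. Continuity is joint, with weak convergence of the measures and uniform convergence of the offset, of $v$ and of $W$. Here $W\in\mathcal K$ and, in the case of $\delta$, also $W+v\otimes v\in\mathcal K$.*

**Proof.** Write $W\mu=\int W(\cdot,t)\mu(dt)$. The modal linear predictor solves

$$
\eta^*=f+W\mu,\qquad \mu=y-g'(\eta^*)a. \tag{10}
$$

With the measure $D=g''(\eta^*)a$,

$$
\mathcal L_W(f)=\exp\Big\{-\Phi(\eta^*)-\tfrac12\iint W\,d\mu\,d\mu\Big\}\,|{\rm Id}+WD|^{-1/2}.
$$

Consider a convergent sequence of finitely supported data. The comparison used above for $\hat z$ bounds $\iint W\,d\mu\,d\mu$. By the Cauchy–Schwarz inequality, the functions $W\mu$ are then bounded and uniformly Lipschitz for $\varrho$. Each of their uniform limit points yields a solution of the limiting equation (10).

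That solution is unique. Given two solutions, put $\mu'=\{g'(\eta_1)-g'(\eta_2)\}a$. Then $\eta_1-\eta_2=-W\mu'$ and

$$
0\le\int(\eta_1-\eta_2)\,d\mu'=-\iint W\,d\mu'\,d\mu'\le0,
$$

so $W\mu'=0$. Thus $\eta^*$ converges uniformly.

Next we use Fredholm's series

$$
|{\rm Id}+WD|=\sum_{k\ge0}\frac1{k!}\int\det\{W(s_i,s_j)\}_{i,j\le k}\,dD^{\otimes k}\ge1.
$$

The product $P(s,t)\,|{\rm Id}+WD|$ is the same series with each determinant bordered by a row $s$ and a column $t$. Hadamard's inequality bounds the determinants by $C^{k+1}$. Hence $\mathcal L$, $P$ and $b$ converge.

Finally, $A_W(u)$ is the product $e^{\Phi(\hat\eta)}\mathcal L_W(\hat\eta+u)$, with $y$ replaced by $g'(\hat\eta)a$ in both factors. It converges to a positive limit and is at most one. Dominated convergence gives the result for $\delta$. ∎

In particular, $I^{\rm L}$ and $I^{\rm SM}$ have positive limits $I^{\rm L}_\infty$ and $I^{\rm SM}_\infty$, which do not depend on the ordering.

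We say that a sequence of orderings *has atoms* $(v^j,W^j)$, a family that may be countable, finite or empty, if there are distinct indices $q_j(d)$ with two properties:

- for each $j$, $(v_{q_j(d)},W_{q_j(d)})\to(v^j,W^j)$ uniformly;
- $\displaystyle\lim_{r\to\infty}\limsup_{d\to\infty}\max_{q\notin\{q_j(d):\,j\le r\}}\|v_q\|_\infty=0$.

An atom is thus a site whose innovation does not vanish as the mesh is refined.

**Theorem 2.4.** *Every sequence of orderings has a subsequence that has atoms. If the orderings have atoms $(v^j,W^j)$, then*

$$
\log I^{\rm iL}\longrightarrow\log I_\infty^{\rm SM}+\sum_j\delta(v^j,W^j), \tag{11}
$$

*and the series converges absolutely. In particular, if $\max_q\|v_q\|_\infty\to0$, then $I^{\rm iL}\to I^{\rm SM}_\infty$.*

**Proof.** Cover $S$ by $N_\epsilon$ balls of $\varrho$-radius $\epsilon/2$. If $\|v_q\|_\infty>\epsilon$, then (9) shows that $|v_q|>\epsilon/2$ at some centre. By (9) again, there are at most $4MN_\epsilon/\epsilon^2$ such indices $q$, whatever the ordering.

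Let $q_j(d)$ be the index with the $j$th largest norm. The second property follows from the count above. The first holds along a subsequence, by the Arzelà–Ascoli theorem and a diagonal argument.

Now use (8). By Lemma 2.3, the terms with indices $q_1(d),\dots,q_r(d)$ converge to the corresponding terms of (11). By Lemma 2.1 and (9), the others sum in absolute value to at most $C\max\|v_q\|_\infty^2$, with the maximum over the remaining indices. Let $d\to\infty$ and then $r\to\infty$. The same estimate gives $\sum_j|\delta(v^j,W^j)|\le C$. ∎

**Remark 2.** Suppose that $s_q^d\to s_q$ for each $q$, where $(s_q)$ is dense in $S$ and has non-singular finite covariance matrices. The atoms are then the pairs $(v_q,W_q)$ of this infinite sequence, because

$$
\max_{q>r}\|v_q\|_\infty^2\le\sup_sW_r(s,s)\le\sup_s\min_{q\le r}\varrho(s,s_q^d)^2 .
$$

This covers nested coarse-to-fine designs. It also covers a uniformly random numbering of a regular grid, since the first sites then converge in law to independent uniform points. By Skorokhod's representation, (11) holds in distribution in that case.

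### 2.3 Non-Gaussian random effects

Consider the binomial model, with $y^d\le a^d$. Add to the linear predictor the moving average $\sum_{j=1}^n\xi_jk(\cdot,t_j)$. Here $k$ is continuous on $S\times T$, where $T$ is a compact metric space. We let $n=n(d)\to\infty$, and suppose that the empirical distribution of the $t_j$ converges to $Q$.

The $\xi_j$ are independent of each other and of $U$. They have the symmetric NIG density (Barndorff-Nielsen, 1997)

$$
p(z)=\frac{\gamma\Delta e^{\gamma\Delta}}{\pi}\,\frac{K_1(\gamma r)}{r},\qquad r=(\Delta^2+z^2)^{1/2},\qquad\Delta=\lambda/n,
$$

where $K_1$ is the modified Bessel function. This is the law at time $\Delta$ of a Lévy process with Lévy density $\nu(z)=\gamma K_1(\gamma|z|)/(\pi|z|)$. We assume that

$$
\Lambda:=\|k\|_\infty\sup_da^d(S)<\gamma. \tag{12}
$$

The integrand is no longer log-concave, but we shall see that (12) makes the conditional modes unique. A tilde marks quantities of the enlarged model. In this subsection, constants may also depend on $k$, $\gamma$, $\Lambda$ and $\lambda$.

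**Theorem 2.5.** *List the $\xi_j$ first, in any order, followed by the Gaussian coordinates in orderings with atoms $(v^j,W^j)$. Then $\log\tilde I^{\rm iL}$ converges to*

$$
\log I_\infty^{\rm SM}+\sum_j\delta(v^j,W^j)+\lambda\int_T\int_0^\infty\Big\{\frac{\mathcal L_\Sigma(o+zk_t)+\mathcal L_\Sigma(o-zk_t)}{\mathcal L_\Sigma(o)}-2\Big\}\nu(z)\,dz\,Q(dt), \tag{13}
$$

*where $k_t=k(\cdot,t)$. In contrast,*

$$
\tilde I^{\rm L}=\pi^{-n/2}e^{\gamma\lambda}I_\infty^{\rm L}\{1+o(1)\}. \tag{14}
$$

*The Gaussian part may be absent. In that case $\Sigma=0$, there are no atoms, and $\mathcal L_0=e^{-\Phi}$.*

**Proof.** *Step 1: the Gaussian coordinates.* For fixed $\xi$, let $\bar m(\xi)$ be the minimum of $|z|^2/2+\Phi$ over the Gaussian innovations. Let $\mathcal A(\xi)$ be the corresponding Laplace approximation on the current mesh.

The function $\bar m$ is convex, with $|\partial_j\bar m|\le\Lambda$, and $|\log\mathcal A+\bar m|\le C$. All derivatives of $g$ of positive order are now bounded. The rules (6), applied to $\Phi$, therefore bound the partial derivatives of $\bar m$ and $\log\mathcal A$ of orders one to three by $C$, uniformly in $\xi$. Writing $e_q$ for a coordinate vector, we have in particular

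$$
\mathcal A(te_q)\le Ce^{\Lambda|t|}\mathcal A(0).
$$

*Step 2: the conditional modes.* Put $\chi=-\log p$. Standard Bessel identities give

$$
\chi'(z)=\gamma\,\frac zr\,\frac{K_2(\gamma r)}{K_1(\gamma r)},\qquad\text{so that}\qquad|\chi'(z)|\ge\frac{|z|}{r}\max\Big(\gamma,\frac2r\Big).
$$

At a stationary point of $\bar m+\sum_j\chi(\xi_j)$, every free coordinate satisfies $|\chi'(\xi_j)|\le\Lambda<\gamma$. The first lower bound gives $r\le C\Delta$, and the second then gives $|\xi_j|\le C\Delta^2$.

With $w=\gamma\Delta(1+s^2)^{1/2}$,

$$
\chi(\Delta s)=\log(\pi\Delta)-\gamma\Delta+\log(1+s^2)-\log\{wK_1(w)\}.
$$

The last term is holomorphic and $O(\Delta^2|\log\Delta|)$ on the disc $|s|<1/2$. By Cauchy's estimates, for $|z|\le C\Delta^2$,

$$
p(z)=\frac{e^{\gamma\Delta}}{\pi\Delta}\{1+o(\Delta)\},\qquad\chi''(z)=\frac2{\Delta^2}\{1+o(\Delta)\},\qquad\chi'''(z)=O(\Delta^{-2}). \tag{15}
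$$

The objective is coercive by (12). For large $n$ it is strictly convex on a cube containing all its stationary points. Hence every conditional mode is unique and non-degenerate.

Fix $q\le n$, hold $\xi_{1:q-1}$ at the joint mode, and put $\xi_q=t$. Let $\xi(t)$ be the resulting conditional mode, and let $J(t)$ be the Hessian of the objective in $\xi_{q+1:n}$. The Schur complement formula gives

$$
L_q(t)=(2\pi)^{(n-q)/2}\,\mathcal A\{\xi(t)\}\,|J(t)|^{-1/2}\prod_{j=1}^np\{\xi_j(t)\}. \tag{16}
$$

The off-diagonal row sums of $|J_{jk}|$ are $O(\Delta^{-1})$, so diagonal dominance gives $\|J^{-1}\|_{\infty\to\infty}=O(\Delta^2)$. It follows that $\dot\xi_j=O(\Delta^2)$ for $j>q$. By (15), every entry of $\dot J$ is then $O(1)$.

Thus ${\rm tr}(J^{-1}\dot J)$, $\sum_{j>q}\chi'(\xi_j)\dot\xi_j$ and $\|\xi(t)-te_q\|_1$ are all $O(\Delta)$. Uniformly in $q$ and in $t\in\mathbb R$, we obtain

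$$
\frac d{dt}\log\frac{L_q(t)}{p(t)}=\frac d{dt}\log\mathcal A(te_q)+O(\Delta). \tag{17}
$$

*Step 3: the product.* Rearranging (2) gives $H(\hat x)\prod_q\{\int L_q\,dt/L_q(\hat x_{1:q})\}$. Since $\hat\xi_q=O(\Delta^2)$, (17) yields

$$
\tilde I^{\rm iL}=I^{\rm iL}_*\prod_{q=1}^nE\Big[\frac{\mathcal A(\xi_qe_q)}{\mathcal A(0)}\,e^{O(\Delta|\xi_q|+\Delta^2)}\Big].
$$

Here $I_*^{\rm iL}$ is the approximation for the Gaussian model with offset $o^d+\sum_j\hat\xi_jk_{t_j}$. This offset tends uniformly to $o$, so Theorem 2.4 supplies the first two terms of (13).

We have $p/\Delta\to\nu$ away from zero, and $p/\Delta\le e^{\gamma\Delta}\nu$. For $\Lambda<\Lambda'<\gamma$, this gives $E\,\xi_q^2e^{\Lambda'|\xi_q|}=O(\Delta)$. The Cauchy–Schwarz inequality then gives $E\,|\xi_q|e^{\Lambda'|\xi_q|}=O(\Delta^{1/2})$. The exponential error factor therefore changes each expectation by $O(\Delta^{3/2})$.

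By symmetry, the expectation without that factor equals

$$
1+\int_0^\infty\Big\{\frac{\mathcal A(ze_q)+\mathcal A(-ze_q)}{\mathcal A(0)}-2\Big\}p(z)\,dz .
$$

By Step 1, the expression in braces is bounded in absolute value by $Cz^2e^{\Lambda z}$. Dominated convergence and Lemma 2.3 show that the integral is $\Delta$ times the inner integral of (13) at $t_q$, plus $o(\Delta)$, uniformly in $q$. Summing logarithms proves (13).

Finally, apply (16) with $q=0$. By (15), $|J|=(2/\Delta^2)^n\{1+o(1)\}$. Substituting this and the first part of (15) gives (14). ∎

**Remark 3.** The exact likelihood stays between a positive constant and one, by Jensen's inequality and $\Phi\ge0$. Thus (14) is exponentially wrong, and its leading term does not even depend on $k$.

Without a Gaussian part, (13) is correct to first order in the activity $\lambda$. Indeed, as a function of $\xi$, $F=e^{-\Phi}$ has bounded derivatives up to order four. Consider the generator

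$$
\mathcal GF(\xi)=n^{-1}\sum_j\int_0^\infty\{F(\xi+ze_j)+F(\xi-ze_j)-2F(\xi)\}\nu(z)\,dz.
$$

Since $\int z^2\nu(z)\,dz<\infty$, both $\mathcal GF$ and $\mathcal G^2F$ are bounded. Dynkin's formula gives $\log\tilde I=\log F(0)+\lambda\,\mathcal GF(0)/F(0)+O(\lambda^2)$, uniformly in the mesh. The first two terms converge to (13).

### 2.4 Comparison of orderings

We return to Section 2.1 and compare the approximations with $I$ itself. We use small-variance asymptotics, as Breslow and Lin (1995) did for the standard Laplace method.

**Theorem 2.6.** *Assume (3) and $\max_i\Sigma_{ii}\le\sigma^2\le1$. Uniformly in the dimension, the design and the ordering,*

$$
\log\frac{I^{\rm SM}}{I}=\frac1{48}\sum_ia_ig^{(6)}(o_i)\,\Sigma_{ii}^3+O(\sigma^8), \tag{18}
$$

$$
\log\frac{I^{\rm iL}}{I}=\frac1{16}\sum_ia_ig^{(6)}(o_i)\sum_qv_{qi}^2\,(W_q)_{ii}^2+O(\sigma^8). \tag{19}
$$

**Proof.** Hold $\Psi$ fixed. Divide $\Sigma$ and $W_q$ by $\sigma^2$, and $v_q$ by $\sigma$, keeping the same symbols. Put $R_W=\log(Z_W/A_W)$ and

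$$
E_1(\epsilon)=R_{\epsilon\Sigma}(0)-b(\epsilon\Sigma),\qquad E_2(\epsilon)=\sum_q\delta(\epsilon^{1/2}v_q,\epsilon W_q).
$$

At $\epsilon=\sigma^2$ these equal $\log(I/I^{\rm SM})$ and $\log(I^{\rm iL}/I^{\rm SM})$.

We first bound their fourth derivatives on $[0,1]$. For $E_2$, Lemma 2.1 and $\kappa\le C$ give the bound $C$. For $E_1$, (7) handles $\log A$ and $b$. The heat equation gives

$$
\partial_\epsilon^kZ_{\epsilon\Sigma}(0)=E\Big[\Big\{\Big(\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Big)^ke^{-\Psi}\Big\}(\epsilon^{1/2}U)\Big].
$$

Its absolute value is at most $C\,E(1+\sum_ia_ie^{|U_i|})^{2k}\le C$. Also $Z_{\epsilon\Sigma}(0)\ge c$, by Jensen's inequality. So $E_1$ and $E_2$ differ from their cubic Taylor polynomials by at most $C\epsilon^4$. It remains to identify these polynomials, and this may be done for a fixed model.

The function $R_{\epsilon W}(u)$ is smooth in $(\epsilon,u)$. Expansion about the conditional mode gives

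$$
e^{R}=E\exp\Big[-\sum_i\big\{\psi_i(u_i^*+Y_i)-T_i(Y_i)\big\}\Big],\qquad Y\sim N(0,P),
$$

where $T_i$ is the quadratic Taylor polynomial of $\psi_i$ at $u_i^*$, and $P=\epsilon W+O(\epsilon^2)$. Through order $\epsilon^3$, only the means of the quartic and sextic terms and the variance of the cubic term contribute to $R$. Hence $R_{\epsilon W}(u)=\epsilon^2r(\epsilon,u)$ with $r$ smooth, and

$$
r(0,u)=-\frac18\sum_i\psi_i^{(4)}(u_i)W_{ii}^2,
$$

$$
R_{\epsilon W}(0)=b(\epsilon W)-\frac{\epsilon^3}{48}\sum_i\psi_{6i}W_{ii}^3+O(\epsilon^4).
$$

The last formula identifies the polynomial for $E_1$.

Write $R_q,Z_q$ for the quantities with covariance $\epsilon W_q$, and put $u=\epsilon^{1/2}\zeta v_q$. The exact identity $E\,Z_q(u)=Z_{q-1}(0)$ gives

$$
\log\hat c_q=R_{q-1}(0)-R_q(0)+\log\frac{E\{Z_q(u)e^{R_q(0)-R_q(u)}\}}{E\,Z_q(u)} .
$$

The event $|\zeta|>\epsilon^{-1/2}$ is negligible, because $A,Z\le1$. On its complement, $Z_q(u)=1+O\{\epsilon(1+\zeta^2)\}$ and

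$$
R_q(0)-R_q(u)=-\epsilon^{5/2}\zeta\,\partial_{v_q}r(\epsilon,0)-\tfrac12\epsilon^3\zeta^2\,\partial_{v_q}^2r(\epsilon,0)+O(\epsilon^{7/2}|\zeta|^3).
$$

The term in $\zeta$ has mean zero. The last logarithm is therefore

$$
\frac{\epsilon^3}{16}\sum_i\psi_{6i}v_{qi}^2(W_q)_{ii}^2+o(\epsilon^3).
$$

Summing over $q$ identifies the polynomial for $E_2-E_1$. Finally, (10) gives $\hat\eta-o=O(\sigma^2)$, so $\psi_{6i}$ may be replaced by $a_ig^{(6)}(o_i)$. ∎

**Remark 4.** Since $v_{qi}^2=(W_{q-1})_{ii}-(W_q)_{ii}$, the inner sum in (19) is a lower Riemann sum for

$$
\int_0^{\Sigma_{ii}}w^2\,dw=\Sigma_{ii}^3/3.
$$

Its partition points are the successive conditional variances of $U_i$. In the Poisson model $g^{(6)}>0$, so to leading order every ordering is at least as accurate as $I^{\rm SM}$. An ordering that removes the variance in many small steps loses this advantage.

**Remark 5.** In the Poisson model, the condition $\kappa\to0$ is also necessary. Take a sequence of models satisfying (3). Then $I^{\rm iL}/I^{\rm SM}\to1$ for every rescaled covariance $\epsilon\Sigma$, $0<\epsilon\le1$, if and only if $\kappa\to0$. Sufficiency is Theorem 2.2. For necessity, subtract (19) from (18) and apply the Cauchy–Schwarz inequality. For small $\epsilon$ this gives

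$$
\log\frac{I^{\rm SM}}{I^{\rm iL}}\ge c\epsilon^3\sum_{q,i}a_iv_{qi}^6-C\epsilon^4\ge c'\epsilon^3\kappa^2-C\epsilon^4 .
$$

## 3 Examples

### 3.1 Brownian motion: a single count

Let $U$ be Brownian motion on $[0,1]$ with variance $\sigma^2s$, and take the sites $1/d,\dots,1$. Suppose that one Poisson count, equal to zero, is observed at $s=1$, with unit exposure and zero offset. Then $I=E\exp(-e^{\sigma\zeta})$, which tends to $1/2$ as $\sigma\to\infty$.

If the site $1$ is listed first, then $(W_1)_{ii}=0$ at the observation, and $I^{\rm iL}=I$ for every $d$.

If the sites are listed from left to right, then $\|v_q\|_\infty^2=\sigma^2/d$, and Theorem 2.4 gives $I^{\rm iL}\to I^{\rm SM}_\infty$. The mode is $-w$, where $we^w=\sigma^2$, and

$$
\log I^{\rm SM}_\infty=-\frac{w^2+2w}{2\sigma^2}-\frac12\log(1+w)+\frac{\sigma^2w(2w-3)}{24(1+w)^3}
\sim\frac{\sigma^2}{24\log\sigma}
$$

as $\sigma\to\infty$. Renumbering the mesh can therefore turn an exact answer into an approximate probability that is arbitrarily large.

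### 3.2 Brownian bridge: the best ordering

Consider the Poisson model with $\Sigma(s,t)=\sigma^2\{\min(s,t)-st\}$, constant offset $\beta$, sites $j/(d+1)$ and exposures $1/d$. When the $q$th site is inserted, it splits a gap of length $l_q$ between earlier sites or endpoints, in proportions $p_q$ and $1-p_q$. Put

$$
h_q=p_q(1-p_q),\qquad\omega_q=l_q^4\,h_q(4-2h_q),\qquad\theta_d=\sum_q\omega_q\,\frac{2-6h_q}{2-h_q}.
$$

**Proposition 3.1.** *Uniformly over orderings,*

$$
\frac{\log(I^{\rm iL}/I)}{\log(I^{\rm SM}/I)}=\theta_d+O(\sigma^2)+o(1)
$$

*as $\sigma\to0$ and $d\to\infty$. The possible limits of $\theta_d$ fill exactly the interval $[2/7,1]$. Bisection gives $2/7$, and the left-to-right ordering gives $1$. A uniformly random ordering gives a non-degenerate random limit with mean $4/9$.*

**Proof.** By (9), the functions $s\mapsto\sum_qv_q(s)^2W_q(s,s)^2/\sigma^6$ are equicontinuous over all orderings. The sum over sites in (19) may therefore be replaced by an integral.

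Take $\sigma=1$ and split a unit gap at $p$. On $[0,p]$ we have $v(s)^2=s^2(1-p)/p$ and $W(s,s)=s(p-s)/p$. The integral of $v^2W^2$ over $[0,p]$ is $(1-p)p^4/105$. Adding the other side and rescaling, the $q$th site contributes

$$
l_q^4h_q(1-3h_q)/105 .
$$

Also $\int_0^1s^3(1-s)^3ds=1/140$. The ratio of the leading terms of (19) and (18) is thus $4\sum_ql_q^4h_q(1-3h_q)=\theta_d$.

The weight $\omega_q$ is the decrease in the sum of the fourth powers of the gaps, so $\sum_q\omega_q\to1$. The function $(2-6h)/(2-h)$ decreases from $1$ to $2/7$ on $[0,1/4]$. All limits therefore lie in $[2/7,1]$.

Split every gap recursively in a fixed proportion $p\in(0,1/2]$, rounding to the grid. The total weight after any fixed number of generations is at most the sum of the fourth powers of the remaining gaps. Hence $\theta_d\to(2-6h)/(2-h)$ with $h=p(1-p)$, and this covers $[2/7,1)$. For the left-to-right ordering, $\sum_q\omega_qh_q=O(1/d)$, so the limit is $1$.

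For a random ordering, each limiting proportion $p_q$ is uniform given the gap that it splits. Since $E\{4h(1-3h)\}=4/15$ and $E\{h(4-2h)\}=3/5$, the limit has mean $4/9$. The first sites have positive probability of lying close to those of any of the recursive schemes above, so the limit is not constant. ∎

### 3.3 GLMM with crossed random effects

Suppose that there are $K$ independent factors with variances $\sigma_1^2,\dots,\sigma_K^2$, and that each observation involves one level of each factor. List the random effects factor by factor. For every observation, the inner sum in (19) is then

$$
\sum_k\sigma_k^2\Big(\sum_{l>k}\sigma_l^2\Big)^2 .
$$

Placing a variance $\alpha$ immediately before a variance $\beta$, rather than immediately after it, changes this sum by $\alpha\beta(\beta-\alpha)$. The leading error is therefore smallest in absolute value when *the factors are listed in decreasing order of variance*, whatever the design and the numbers of levels.

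With two factors, as in the salamander model, the leading error is that of $I^{\rm SM}$ multiplied by

$$
\frac{3\sigma_1^2\sigma_2^4}{(\sigma_1^2+\sigma_2^2)^3}.
$$

This is at most $3/8$ when $\sigma_1\ge\sigma_2$. Reversing the two factors multiplies it by $\sigma_1^2/\sigma_2^2$.

### 3.4 GLMM with spatial random effects

Let $S\subset\mathbb R^k$ with $k\le2$, and let $\Sigma(s,t)=\sigma^2e^{-|s-t|/\alpha}$. This is the covariance used by Ruli et al. (2016) for the Rongelap data. We call a sequence of orderings a *sweep* from $s_1$ if three conditions hold:

- $s_1^d\to s_1$;
- the distance from each later site to the nearest earlier site tends to zero uniformly;
- every Hausdorff limit of initial segments $\{s_1^d,\dots,s_q^d\}$ is convex.

The row-by-row numbering of a rectangular grid is a sweep.

**Proposition 3.2.** *For a sweep from $s_1$, with $v=\Sigma(\cdot,s_1)/\sigma$,*

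$$
\log I^{\rm iL}\longrightarrow\log I_\infty^{\rm SM}+\delta(v,\Sigma-v\otimes v).
$$

**Proof.** By Theorem 2.4, it suffices to show that $\max_{q\ge2}\|v_q\|_\infty\to0$. Suppose that this fails along indices $q=q(d)\ge2$. Pass to a subsequence on which $z_q$ converges weakly in $L^2$ to some $z$, and the first $q-1$ sites converge to a convex set $F$. The first $q$ sites also converge to $F$.

By (9), $v_q$ converges uniformly to $E\{zU(\cdot)\}$, so $z\ne0$. Each $v_q$ vanishes at the earlier sites. Hence $z$ is orthogonal to the closed span $\mathcal H(F)$ of $\{U(s):s\in F\}$. We obtain a contradiction by showing that $z\in\mathcal H(F)$. This is a triviality statement for germ fields, in the sense of Rozanov (1982), and we prove it directly.

The spectral density of $U$ is proportional to $(\alpha^{-2}+|\omega|^2)^{-(k+1)/2}$. Sending $U(s)$ to the point mass at $s$ thus embeds the Gaussian space in the Sobolev space $H^{-(k+1)/2}(\mathbb R^k)$. The image $\Theta$ of $z$ is a distribution supported on $F$.

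If $F$ has an interior point, shrink $\Theta$ towards that point and mollify. This approximates $\Theta$ in norm by smooth functions supported in $F$, and these belong to $\mathcal H(F)$.

If $k=1$ and $F$ is a point, then $\Theta\in H^{-1}(\mathbb R)$ must be a multiple of the point mass.

If $k=2$ and $F$ lies on a line, the Fourier transform of $\Theta$ is a polynomial in the frequency $\omega_2$ normal to that line. Finiteness of the norm forces degree zero, because $\int\omega_2^2(1+\omega_2^2)^{-3/2}d\omega_2=\infty$. Integrating out $\omega_2$ then reduces the problem to $k=1$. ∎

Thus, in the limit of a sweep, only the first numerical integration departs from the Shun–McCullagh formula.

Coarse-to-fine orderings behave differently. Take the Poisson model, with $a$ of full support on a rectangle. Compare a sweep with an ordering from Remark 2 that starts at the same site and has atoms $(v_q,W_q)$. By Theorem 2.6, the limit of $\log I^{\rm iL}$ for the sweep exceeds the other limit by

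$$
\frac1{48}\int e^{o(s)}\sum_{q\ge2}\{3v_q(s)^4W_q(s,s)+v_q(s)^6\}\,a(ds)+O(\sigma^8).
$$

The first term is a positive multiple of $\sigma^6$. For all small $\sigma$, the two limits therefore differ, and the coarse-to-fine ordering is the more accurate.

## 4 Discussion

Formula (13) has the three parts of a Lévy–Khintchine exponent for a process with independent increments: a Gaussian part, fixed discontinuities and jumps. Many small Gaussian innovations contribute only the Shun–McCullagh term. Numerical integration adds something further at the atoms and at the jumps. For small variances, this favours listing crossed factors by decreasing variance, and numbering spatial sites from coarse to fine.

The results have four limitations. First, the constants depend on the total exposure, so nothing is claimed for growing domains or growing counts. Second, the ranking in Theorem 2.6 is proved only for small variances, although the limits in Theorems 2.4 and 2.5 hold for every variance. Third, Theorem 2.5 requires the tail condition (12), without which further conditional modes may appear. Finally, we have used exact conditional minima and exact scalar integrals throughout. The faster version of the method, with linearised conditional minima, is not covered.
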